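\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\RT}{\mathrm{R}_{\cT}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ets}{\eta_{\cT\setminus\cS}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Pointwise Perspective on the\\ PAC-Bayesian Domain Adaptation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the domain adaptation bound of \citet{dalc}, which controls the target Gibbs risk by the voters' disagreement on the target and their joint error on the source. We prove it with two chains of inequalities about a single function, the weight $r$ of the voters that err on an example. The only estimates are $r^2\le r\le1$ and a tangent line to $t\mapsto t^q$. The proof covers every order $1\le q\le\infty$ of the divergence. The original statement also allows $0<q<1$, and we show that it is false there. We then obtain the associated generalization bound from one exponential moment, with no union bound and with slightly smaller constants.
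\end{abstract}

\section{Introduction}

In \emph{domain adaptation}, a classifier is trained with labels from a source distribution and is evaluated on a different target distribution. Classical guarantees pay for this mismatch by adding a divergence to the source risk \citep{bendavid,pbda}. The main theorem of \citet[Theorem~3]{dalc} has another shape. Its divergence multiplies a source error, and the two other terms measure the voters' disagreement on the target and the risk outside the source support. Its empirical version (their Theorem~6) justifies the learning algorithm \textsc{dalc}.

In this paper, we give simpler, self-contained proofs of both results. For the main theorem, we average over the voters before doing anything else. What remains is a statement about one $[0,1]$-valued function of the example, which a tangent line settles. For the generalization bound, we merge the source and target deviations before taking any probability. One PAC-Bayesian argument then replaces a general theorem, two specializations of it, and a union bound. The ingredients are classical, and our contribution is the shorter route.

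Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:previous} recalls the existing proofs. The main theorem is proved in Section~\ref{sec:proof}, and the proof is compared with earlier ones in Section~\ref{sec:comparison}. Sections~\ref{sec:pb} and~\ref{sec:linear} treat the generalization bound and linear classifiers.

\section{Domain Adaptation Setting}
\label{sec:setting}

The \emph{source} $\cS$ and the \emph{target} $\cT$ are distributions on $X\times\{-1,1\}$, and $\cT_X$ is the marginal of $\cT$ on $X$. Let $\cH$ be a set of voters $h:X\to\{-1,1\}$, with $h(\x)$ jointly measurable in $(h,\x)$. Given a distribution $\rho$ on $\cH$, draw $h,h'\sim\rho$ independently of each other and of the example. The target \emph{Gibbs risk}, the target \emph{disagreement} and the source \emph{joint error} are
\begin{align*}
\RT(G_\rho)&=\Pr_{(\x,y)\sim\cT,\;h}\big(h(\x)\ne y\big),\\
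\dd_{\cT_X}(\rho)&=\Pr_{\x\sim\cT_X,\;h,h'}\big(h(\x)\ne h'(\x)\big),\\
\ee_\cS(\rho)&=\Pr_{(\x,y)\sim\cS,\;h,h'}\big(h(\x)\ne y\text{ and }h'(\x)\ne y\big).
\end{align*}

\paragraph{Relation between the domains.}
Write $\cS(\x,y)$ and $\cT(\x,y)$ for densities with respect to a common measure, such as $\cS+\cT$. Let $N=\{(\x,y):\cS(\x,y)=0\}$ be the region outside the source support, and let $w=\cT(\x,y)/\cS(\x,y)$ off $N$. All we use about $w$ and $N$ is that, for bounded measurable $f$,
\begin{equation}\label{eq:split}
\E_\cT[f]=\E_\cS[wf]+\E_\cT[f\,\mathbf 1_N].
\end{equation}
The \emph{divergence} $\beta_q=\beta_q(\cT\|\cS)$ is $(\E_\cS[w^q])^{1/q}$, and $\beta_\infty$ is the essential supremum of $w$ under $\cS$. (The plain supremum, used in the original, can only be larger.) The worst risk outside the source support is
\begin{equation}\label{eq:eta}
\ets=\sup_{h\in\cH}\ \Pr_{(\x,y)\sim\cT}\big(h(\x)\ne y\text{ and }(\x,y)\in N\big).
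\end{equation}
\citet{dalc} write this same number as $\cT(N)$ times the supremum of the target risks conditional on $N$.

\section{Some Previous Proofs}
\label{sec:previous}

The original proof of the main theorem works with an example and a pair of voters, and has four steps.
{\bf (i)} An identity between indicators of pairs decomposes the Gibbs risk, on any domain, into half the disagreement plus the joint error \citep{lacasse,germain15}.
{\bf (ii)} The target is conditioned on $N$, and the decomposition is applied to this third domain to bound its joint error.
{\bf (iii)} Off $N$, the target joint error is rewritten under the source, H\"older's inequality is applied over examples and pairs, and the conjugate exponent is removed from the resulting indicators.
{\bf (iv)} The decomposition is applied again, this time to $\cT$.
The bound is taken up by \citet{germain20} and in the survey of \citet{redko}. We know of no earlier proof simpler than the original one.

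Step (iii) is an instance of the R\'enyi change of measure of \citet[Lemma~1]{mansour}, also proved with H\"older's inequality. More recently, \citet{liu} derived such inequalities for events, and sharper ones, from the data processing inequality. Either result could be quoted in step (iii), but this would only move the work into the citation.

For the generalization bound, \citet{dalc} first extend a theorem of \citet{catoni} to bounded losses. They use a general convex comparison function, a lemma of \citet{maurer} and a binomial computation of \citet{germain09}. They apply the extension once to the disagreement and once to the joint error, and then intersect the two events.

\section{A Pointwise Proof}
\label{sec:proof}

\paragraph{Weight of the errors.}
Following \citet{lacasse}, fix $\rho$ and let
\[
r(\x,y)=\Pr_{h\sim\rho}\big(h(\x)\ne y\big)\in[0,1].
\]
On a given example, two independent voters both err with probability $r^2$. They disagree when exactly one of them errs, which has probability $2r(1-r)$. The definitions of Section~\ref{sec:setting} therefore read
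\begin{equation}\label{eq:moments}
\RT(G_\rho)=\E_\cT[r],\qquad
\tfrac12\dd_{\cT_X}(\rho)=\E_\cT[r-r^2],\qquad
\ee_\cS(\rho)=\E_\cS[r^2].
\end{equation}

\paragraph{The main theorem.}
We use the conventions $1/\infty=0$, $0^0=1$ and $\infty\cdot0=0$.

\begin{theorem}[\citealp{dalc}]\label{thm:main}
For all domains $\cS$ and $\cT$, every $q\in[1,\infty]$ and every $\rho$ on $\cH$,
\begin{equation}\label{eq:main}
\RT(G_\rho)\ \le\ \tfrac12\,\dd_{\cT_X}(\rho)+\beta_q\,\big[\ee_\cS(\rho)\big]^{1-\frac1q}+\ets.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:moments}, \eqref{eq:split} and $r^2\le r$,
\begin{equation}\label{eq:one}
\RT(G_\rho)-\tfrac12\dd_{\cT_X}(\rho)
=\E_\cT[r^2]
\le\E_\cS[wr^2]+\E_\cT[r\,\mathbf 1_N]
\le\E_\cS[wr^2]+\ets,
\end{equation}
since $\E_\cT[r\,\mathbf 1_N]$ is the $\rho$-average of the probabilities in \eqref{eq:eta}.

If $\E_\cS[wr^2]=0$, we are done. Otherwise $\ee=\E_\cS[r^2]$ is positive, and we write $\E_\cS[wr^2]=\mu\,\ee$. Thus $\mu\in(0,\infty)$ is a weighted average of $w$, and it remains to show that $\mu\le\beta_q\,\ee^{-1/q}$. For $q=\infty$, an average is at most the essential supremum. For $q<\infty$, we use $r^2\le1$ and the fact that the convex function $t^q$ lies above its tangent at $\mu$:
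\begin{equation}\label{eq:two}
\beta_q^{\,q}\ \ge\ \E_\cS[r^2w^q]\ \ge\ \E_\cS\Big[r^2\big(\mu^q+q\mu^{q-1}(w-\mu)\big)\Big]\ =\ \ee\,\mu^q .
\end{equation}
The linear term vanishes by the choice of $\mu$. Taking $q$-th roots ends the proof.
\end{proof}

\paragraph{Meaning of the exponent.}
Within the source support, moving from $\cS$ to $\cT$ multiplies the mass $\ee$ of the joint errors by $\mu$. By \eqref{eq:two}, these errors alone contribute at least $\ee\mu^q$ to the $q$-th moment of the density ratio. So they can be amplified by at most $\beta_q\ee^{-1/q}$, which explains the exponent $1-\frac1q$.

\section{Comparison With Earlier Works}
\label{sec:comparison}

\subsection{On the original proof}

The original proof is already short, and ours keeps its split at the source support, which the term $\ets$ dictates. The savings are in the other steps. The decomposition over pairs and its final application, steps (i) and (iv), become the subtraction $r-(r-r^2)=r^2$. Step (ii) becomes $r^2\le r$, so the conditional domain, with its own risk, disagreement and joint error, is never introduced. Step (iii) becomes Line~\eqref{eq:two}, which needs no H\"older inequality, conjugate exponent or product space.

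Neither device is new. The moments \eqref{eq:moments} are those of \citet{lacasse}, and \citet{dalc} use their Gaussian case to compute the objective of \textsc{dalc}. The tangent in \eqref{eq:two} is the textbook proof of Jensen's inequality, applied under the weights $r^2$. The same convexity underlies both H\"older's inequality and the data processing inequality; here it is applied directly to the quantity of interest.

\subsection{On the range of $q$}

\citet{dalc} state \eqref{eq:main} for every $q>0$, although their use of H\"older's inequality requires $q\ge1$. Theorem~\ref{thm:main} covers all the orders for which the statement is true.

\begin{propo}\label{prop:false}
There are $\cS$, $\cT$, $\cH$ and $\rho$ for which \eqref{eq:main} fails for every $q\in(0,1)$.
\end{propo}

\begin{proof}
Take two points, both labeled $+1$, with masses $(\frac12,\frac12)$ under $\cS$ and $(\frac34,\frac14)$ under $\cT$. Let $\cH$ contain only the constant voter $-1$. Then $\RT(G_\rho)=\ee_\cS(\rho)=1$ and $\dd_{\cT_X}(\rho)=\ets=0$, so \eqref{eq:main} asserts that $\beta_q\ge1$. But $\beta_q^{\,q}=\frac12(\frac32)^q+\frac12(\frac12)^q<1$ by strict concavity of $t^q$.
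\end{proof}

More generally, for a voter that always errs, Theorem~\ref{thm:main} says that $\E_\cS[w^q]\ge1$ for every $w\ge0$ of mean one. Up to scaling, this is Jensen's inequality for $t^q$. The one convexity fact in our proof is therefore itself a special case of the theorem.

\section{Generalization Guarantees From One Exponential Moment}
\label{sec:pb}

Let $S\sim\cS^{m_s}$ be a labeled source sample and $T\sim\cT_X^{m_t}$ an unlabeled target sample. Denote by $\widehat\ee_S(\rho)$ and $\widehat\dd_T(\rho)$ the joint error and the disagreement computed on them.

\begin{theorem}\label{thm:pb}
Assume $\beta_\infty<\infty$. Fix a prior $\pi$ on $\cH$, $\delta\in(0,1]$ and $b,c>0$, and set
\[
b'=\frac{b\,\beta_\infty}{1-\exp(-b)},\quad
c'=\frac{c}{1-\exp(-c)},\quad
\kappa_s=\frac{b'}{m_sb},\quad
\kappa_t=\frac{c'}{2m_tc},\quad
\kappa=\kappa_s+\kappa_t.
\]
With probability at least $1-\delta$ over $(S,T)$, every $\rho$ on $\cH$ satisfies
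\[
\RT(G_\rho)\ \le\ \tfrac12c'\,\widehat\dd_T(\rho)+b'\,\widehat\ee_S(\rho)+\ets
+\kappa\Big(2\,\KL(\rho\|\pi)+\ln\tfrac1\delta\Big).
\]
\end{theorem}

This implies Theorem~6 of \citet{dalc}, which has $2\kappa_t$ in place of $\kappa_t$ and $\ln\frac2\delta$ in place of $\ln\frac1\delta$. Their argument would also give the first improvement. The second comes from avoiding the union bound.

The proof uses the Bernoulli exponential moment behind the bound of \citet{catoni}, and pairs of voters as in \citet{lacasse}. It merges two exponential moments by convexity, as in the calculus of exponential stochastic inequalities \citep{mhammedi,grunwald}. Its last display is the usual Donsker--Varadhan change of measure.

\begin{proof}
Fix a pair $(h,h')$. Let $\dd$ be its probability of disagreeing on $\cT_X$ and $\ee$ its probability of jointly erring on $\cS$. Let $\widehat\dd$ and $\widehat\ee$ be the corresponding frequencies on $T$ and $S$. If $K$ counts the successes in $m$ independent trials of probability $p$, then for $a>0$,
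\[
\E\exp(-aK)=\big[1-p(1-\exp(-a))\big]^m\le\exp\big[-mp(1-\exp(-a))\big].
\]
Hence the bounded variables
\[
U=m_t\big[(1-\exp(-c))\,\dd-c\,\widehat\dd\,\big],\qquad
V=m_s\big[(1-\exp(-b))\,\ee-b\,\widehat\ee\,\big]
\]
satisfy $\E\exp U\le1$ and $\E\exp V\le1$. By convexity of the exponential, their weighted average
\[
Z(h,h')=\frac{\kappa_tU+\kappa_sV}{\kappa}
=\frac1\kappa\Big(\tfrac12\dd+\beta_\infty\ee-\tfrac12c'\,\widehat\dd-b'\,\widehat\ee\Big)
\]
satisfies $\E\exp Z\le1$ too. By Fubini's theorem and Markov's inequality, $\E_{h,h'\sim\pi}\exp Z\le1/\delta$ with probability at least $1-\delta$.

On this event, take any $\rho$ with $\KL(\rho\|\pi)<\infty$, the claim being trivial otherwise. With $f=d\rho/d\pi$, concavity of the logarithm gives
\[
\E_{h,h'\sim\rho}Z-2\,\KL(\rho\|\pi)
=\E_{h,h'\sim\rho}\ln\frac{\exp Z}{f(h)f(h')}
\le\ln\E_{h,h'\sim\pi}\exp Z\le\ln\tfrac1\delta .
\]
Multiplying by $\kappa$ bounds $\frac12\dd_{\cT_X}(\rho)+\beta_\infty\ee_\cS(\rho)$, and Theorem~\ref{thm:main} with $q=\infty$ concludes.
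\end{proof}

\section{The Case of Linear Classifiers}
\label{sec:linear}

The guarantee for \textsc{dalc} now follows by the Gaussian construction of \citet{langford}, as in the original paper. Let $X\subseteq\mathbb R^n\setminus\{\mathbf 0\}$, and index the voters $h_\vb(\x)=\operatorname{sign}(\vb\cdot\x)$ by $\vb\in\mathbb R^n$. Take $\rho_\vb=\mathcal N(\vb,I)$ and $\pi=\mathcal N(\mathbf 0,I)$, and let $\RT(h_\vb)$ be the target error probability of $h_\vb$.

\begin{cor}
In the setting of Theorem~\ref{thm:pb}, with probability at least $1-\delta$, every $\vb\in\mathbb R^n$ satisfies
\[
\RT(h_\vb)\le c'\,\widehat\dd_T(\rho_\vb)+2b'\,\widehat\ee_S(\rho_\vb)+2\ets+2\kappa\Big(\|\vb\|^2+\ln\tfrac1\delta\Big).
\]
\end{cor}

\begin{proof}
If $h_\vb$ errs on $(\x,y)$, then $y\,\vb\cdot\x\le0$, so $r(\x,y)\ge\frac12$ by symmetry of the Gaussian. Hence $\RT(h_\vb)\le2\RT(G_{\rho_\vb})$. Apply Theorem~\ref{thm:pb} with $2\,\KL(\rho_\vb\|\pi)=\|\vb\|^2$.
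\end{proof}

\section{Conclusion}

Once it is written in terms of the weight of the erring voters, the domain adaptation bound of \citet{dalc} reduces to Lines~\eqref{eq:one} and~\eqref{eq:two}. It holds exactly for the orders $1\le q\le\infty$. Its empirical version follows from a single use of Markov's inequality. Since that argument never uses independence between $S$ and $T$, it also applies when the two samples are coupled, for instance when the target inputs are transformed copies of the source ones.

\end{document}
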